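\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}
\newcommand{\rf}[1]{(\ref{#1})}
\newcommand{\tr}{{\rm Tr}\,}
\newcommand{\cA}{{\cal A}}
\newcommand{\noi}{\vspace{10pt}\noindent}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\hfill Claude. Autonomous unpublished manuscript

\begin{center}
\vspace{18pt}
{\Large \bf A short proof of multi-cut universality\\[4pt]
in the formal $1/N^2$ expansion}

\vspace{24pt}
{\bf Abstract}
\end{center}

\noindent
We give an elementary proof of the theorem of Ambj\o rn and Akemann on the
Hermitian matrix model with a polynomial potential and $s$ cuts. The planar
two-point resolvent depends only on the endpoints of the cuts, and every higher
term depends only on the endpoints and finitely many moments. As in their
derivation, the theorem concerns the formal $1/N^2$ solution of the loop
equation, with non-critical endpoints and equal chemical potentials on the cuts.
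All higher orders follow from one formula for the differential of the free energy.

\section{The theorems}

Give the $N\times N$ Hermitian matrices the weight $e^{-N\tr V(\phi)}$, where
$V(\phi)=\sum_k g_k\phi^k/k$ is a real polynomial, and write the partition
function as $e^{N^2F}$. The connected resolvents are derivatives of $F$:
\begin{gather}
G(z_1,\ldots,z_n)=N^{n-2}\Big\langle \prod_{j=1}^n\tr\frac{1}{z_j-\phi}\Big\rangle_{conn}
=D_{z_1}\cdots D_{z_n}F+\frac{\delta_{n,1}}{z_1},\label{res}\\
D_z=\sum_{k\ge1}z^{-k-1}\partial_k,\qquad
\partial_k=-k\frac{\partial}{\partial g_k}.\nonumber
\end{gather}
They obey the loop equation
\begin{equation}\label{loop}
[V'(z)G(z)]_-=G(z)^2+N^{-2}G(z,z),
\end{equation}
where $[\,\cdot\,]_-$ keeps the negative powers of $z$ at infinity. The
coefficients of $N^{-2h}$ in $F$ and $G$ are called $F_h$ and $G_h$. Two results
are classical when the eigenvalues fill one interval.

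\begin{itemize}
\item[~]{\bf Theorem 1} \cite{ajm,bz}{\bf:} For one cut, $G_0(z,w)$ depends on $V$
only through the endpoints.
\item[~]{\bf Theorem 2} \cite{ackm}{\bf:} For one cut with non-critical endpoints,
each $F_h$ and $G_h(z_1,\ldots,z_n)$ with $h\ge1$ is a fixed function of the
endpoints and of finitely many further parameters.
\end{itemize}

\noindent
Ambj\o rn and Akemann \cite{aa} extended both to $s$ cuts. Their result has to be
read, as it was derived, as a statement about the formal solution of \rf{loop}.
For the convergent integral with $s>1$, $G(z,w)$ contains a further term which
oscillates with $N$, and in general it has no limit \cite{kf,bde,bg}. We therefore
begin by making the setting precise.

\noi
Let the cuts be $[x_{2j},x_{2j-1}]$, with $x_1>\cdots>x_{2s}$, and put
$\sigma(z)=\prod_i(z-x_i)$ and $y=\sqrt\sigma\sim z^s$. The planar resolvent is
$G_0=(V'-Y)/2$, where $Y=My$ for a real polynomial $M$, and \cite{jurek}
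\begin{equation}\label{planar}
Y(z)=V'(z)-\frac2z+O(z^{-2}),\qquad
\int_{x_{2k+1}}^{x_{2k}}Y(\lambda)\,d\lambda=0\quad(1\le k<s).
\end{equation}
The {\it moments} are defined by $M(z)=\sum_{l\ge1}M_i^{(l)}(z-x_i)^{l-1}$. The
{\it $s$-cut phase} is the set of pairs $(x,M)$ which satisfy \rf{planar} for some
$V$ and are {\it non-critical}, meaning that all $M_i^{(1)}\ne0$. This last
condition is implicit in \cite{aa}, whose solution has the $M_i^{(1)}$ in its
denominators.

\noi
Around each gap draw a circle which meets the real axis inside the two adjacent
cuts. The {\it period} of a function at that gap is the mean of its integrals
along the upper and the lower half circle, both taken from left to right. For $R/y$
with $R$ rational it is half of a closed contour integral, with $y$ continued
around the circle. For polynomial $R$ it is the integral over the gap. A period of
$V'-2G$ is the difference of the chemical potentials of two cuts, so stability
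means that the periods vanish, as they do in \rf{planar}.

A {\it formal expansion} is a sequence of analytic functions $F_0,F_1,\ldots$ on the
phase, whose resolvents \rf{res} begin with the above $G_0$ and solve \rf{loop}
order by order. For $h\ge1$, $G_h(z)$ must be holomorphic off the cuts, with
continuous boundary values inside them, and must have zero periods.

Finally, let $\cA$ be the real algebra of functions of $x$ generated by the $x_i$,
the $1/(x_i-x_j)$, the periods of $z^m/y^{2r+1}$ for $m,r\ge0$, and the reciprocal of
the determinant of the periods of $1/y,\ldots,z^{s-2}/y$. These periods are complete
hyperelliptic integrals, and the determinant is nonzero by the Lemma below.
Differentiation under the integral shows that $\cA$ is closed under
$\partial/\partial x_i$.

\begin{itemize}
\item[~]{\bf Theorem 3:} On the (non-critical) $s$-cut phase there is a formal
expansion, unique up to integration constants in the $F_h$. It is given by formulas
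which are the same for all potentials:

(i) There is a symmetric polynomial $Q$ over $\cA$, of degree at most $s$ in each
variable, with
\begin{equation}\label{two}
G_0(z,w)=\frac{1}{2(z-w)^2}\Big(\frac{Q(z,w)}{y(z)y(w)}-1\Big).
\end{equation}

(ii) For $n\ge1$ and $2h-2+n>0$, the function
$y(z_1)\cdots y(z_n)\,G_h(z_1,\ldots,z_n)$ is a polynomial over $\cA$ in the
$(z_j-x_i)^{\pm1}$, the $1/M_i^{(1)}$ and the $M_i^{(l)}$ with $l\le3h-2+n$.

(iii) For $h\ge2$, $F_h$ is a polynomial over $\cA$ in the $1/M_i^{(1)}$ and the
$M_i^{(l)}$ with $l\le 3h-2$. The sum $F_1+\frac1{24}\sum_i\log|M_i^{(1)}|$ is a
function of $x$ alone.
\end{itemize}

\noindent
The density correlators and the corrections to the density are discontinuities of
these resolvents, so they are universal too. For the cuts $[-a,-b]$ and $[b,a]$ we
recover the formula of \cite{aa}, which is \rf{two} with
\begin{equation}\label{ell}
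2Q=(z^2-a^2)(w^2-b^2)+(z^2-b^2)(w^2-a^2)+(a+b)^2\frac{E(k)}{K(k)}(z-w)^2 .
\end{equation}
Here $K$ and $E$ are the complete elliptic integrals of modulus $k=2\sqrt{ab}/(a+b)$.

\noi
The details of the original proof are in \cite{gernot}. There the $2s$ boundary
conditions are differentiated, and the resulting linear system is used to build a
basis in which \rf{loop} can be inverted. Later $G_0(z,w)$ was identified with the
Bergman kernel \cite{cg,eynard}, and Eynard \cite{eynard} solved the hierarchy of
multi-point loop equations by residues. The free energy was then obtained in
\cite{ce} from the Riemann bilinear identities, the Rauch formulas and an operator
acting on Feynman graphs, with a separate calculation for $F_1$ \cite{chekhov}. The
papers \cite{eynard,ce} fix the filling fractions; see \cite{eo} for the general theory.

Our formulas have counterparts in these works, and what is shorter is the route to
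them. We start from a one-form $\theta_h$ in the endpoints and moments. A comparison
of principal parts shows that it solves the loop equation, so $dF_h=\theta_h$. The
chain rule then gives (ii) and Euler's identity gives (iii). Neither the theory of
Riemann surfaces nor the multi-point loop equations are needed, and Theorems 1 and 2
are included as the case $s=1$.

\section{Proofs}

We need only one fact about hyperelliptic integrals, which is classical.

\begin{itemize}
\item[~]{\bf Lemma:} For each polynomial $p$ there is exactly one polynomial $P$
such that $P/y=p+O(z^{-2})$ and $P/y$ has zero periods. For $p=z^{k-1}$ this
polynomial, called $P_k$, has coefficients in $\cA$.
\end{itemize}

\noindent
Indeed, the first condition fixes the coefficients of $P$ in degrees $\ge s-1$. The
second is a real square linear system for the remaining $s-1$. Since $y$ has
constant sign in each gap, a null vector is a polynomial of degree $\le s-2$ with a
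root in each of the $s-1$ gaps, and hence is zero.

\noi
{\it The planar solution.}
Any first order variation $\delta$ of $(x,M)$ satisfies
\begin{equation}\label{var}
\frac{\delta Y}{y}=\delta M-\frac{M}{2}\sum_j\frac{\delta x_j}{z-x_j},\qquad
\delta M=\sum_{l\ge1}\big(\delta M_i^{(l)}-lM_i^{(l+1)}\delta x_i\big)(z-x_i)^{l-1}.
\end{equation}
Thus $y\,\delta Y$ is a polynomial, and $\delta Y=0$ forces $\delta x=0$ and
$\delta M=0$. The pairs $(x,M)$ with $\deg M<d-s$ have $d+s$ parameters. Map them to
the $s-1$ periods of $Y$ and the $d+1$ coefficients of $z^{d-1},\ldots,z^{-1}$ in
$Y$. The differential of this map is injective, by the Lemma with $p=0$. So for each
large $d$ the couplings $g_1,\ldots,g_d$ are local analytic coordinates on this part
of the phase, and the $\partial_k$ are well defined.

Let $\rho$ be the density whose resolvent is $G_0$, and put
$F_0=\iint\log|\lambda-\mu|\,\rho(\lambda)\rho(\mu)-\int V\rho$. By \rf{planar},
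$V(\lambda)-2\int\log|\lambda-\mu|\,\rho(\mu)$ is constant on the support, and
$\int\delta\rho=0$. Hence $\delta F_0=-\int\rho\,\delta V$, that is,
$G_0(z)=D_zF_0+1/z$. In particular $G_0(z,w)$ is symmetric.

\noi
{\it The two-point resolvent.}
We use linear response, as in \cite{been}, and symmetry, as in \cite{bde,eynard}.
Differentiating \rf{planar} and applying the Lemma gives
$\partial Y/\partial g_k=P_k/y$. Therefore the series in $1/w$
\begin{equation}\label{B}
B(z,w):=-D_wY(z)=\frac{1}{(z-w)^2}+2G_0(z,w)
=\sum_{k\ge1}\frac{k\,P_k(z)}{w^{k+1}\,y(z)}
\end{equation}
depends on $V$ only through $x$. Put $Q=(z-w)^2y(z)y(w)B$. By the middle expression
in \rf{B}, $Q$ is symmetric and has degree $\le s$ in each variable. By the last
expression, it has coefficients in $\cA$ and no negative powers of $z$. By symmetry
it then has no negative powers of $w$. This proves (i).

Since $Q-y(z)y(w)$ vanishes to second order at $w=z$, we can write
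$Q=\sigma(z)+\frac12(w-z)\sigma'(z)+(w-z)^2A(z,w)$ with $A\in\cA[z,w]$. This gives
\begin{equation}\label{A}
y(w)B(z,w)=\frac{\partial}{\partial z}\frac{y(z)}{w-z}+\frac{A(z,w)}{y(z)},\qquad
G_0(z,z)=\frac{A(z,z)}{2\sigma(z)}-\frac{y''(z)}{4y(z)}.
\end{equation}
By \rf{B} and symmetry, the periods of $y(z)B(z,w)$ in $w$ vanish for large $z$.
They continue analytically in $z$ across the circles, because the pole at $w=z$ has
no residue. So they vanish for all $z$.

\noi
{\it Loop insertion.}
Take $\delta=y(w)D_w$ in \rf{var}. By \rf{A},
\[
\frac{\delta Y}{y}=-\frac1{(w-z)^2}-\frac{\sigma'(z)}{2\sigma(z)(w-z)}
-\frac{A(z,w)}{\sigma(z)} .
\]
Comparing Laurent coefficients at $z=x_i$ we read off, in agreement with \cite{gernot},
\begin{equation}\label{D}
\delta x_i=\frac1{M_i^{(1)}}\Big(\frac1{w-x_i}+\frac{2A(x_i,w)}{\sigma'(x_i)}\Big),\qquad
\delta M_i^{(l)}=-\frac{l+\frac12}{(w-x_i)^{l+1}}+T+\sum_jC_j\,\delta x_j .
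\end{equation}
Here $T\in\cA[w,(w-x_i)^{-1}]$ has a pole of order $\le l$, and the $C_j$ are linear
over $\cA$ in $M_i^{(1)},\ldots,M_i^{(l+1)}$.

Call a polynomial over $\cA$ in the $z_j$, $1/(z_j-x_i)$, $1/M_i^{(1)}$ and
$M_i^{(l)}$ {\it universal}. Give $1/(z_j-x_i)$ {\it weight} $1$, $M_i^{(l)}$ weight
$l-1$, and the other generators weight $0$. Weights are always upper bounds, while
{\it degree} will mean degree of homogeneity in the moments. Formula \rf{D} has two
consequences.

\begin{itemize}
\item[(a)] $D_w$ sends $R/\prod_j y(z_j)$, with $R$ universal, to an expression of
the same kind in the $z_j$ and $w$. The weight of the numerator grows by at most $2$,
the largest $l$ in it grows by at most $1$, and its degree drops by $1$. This is the
chain rule, together with $\delta\log y(z)=-\frac12\sum_i\delta x_i/(z-x_i)$.
\item[(b)] Every nontrivial finite linear combination of the functions \rf{D} has a
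pole at some $w=x_i$. To see this, look at the largest $l$ which occurs.
\end{itemize}

\noindent
For $h=0$, (ii) now follows from \rf{A} and the identity
\[
\frac{\partial}{\partial x_i}\,\frac{y(z)}{y(w)(w-z)}
=-\frac{y(z)}{2y(w)(z-x_i)(w-x_i)} .
\]
It shows that the three-point resolvent $\frac12\sum_iD_{z_3}x_i\,\partial
B(z_1,z_2)/\partial x_i$ has the required form, with $l\le1$. For larger $n$ use (a).

\noi
{\it Higher orders.}
Suppose for now that a formal expansion is given. At order $h\ge1$, \rf{loop} reads
\begin{equation}\label{order}
[YG_h]_-=S_h,\qquad S_h(z)=G_{h-1}(z,z)+\sum_{m=1}^{h-1}G_m(z)G_{h-m}(z).
\end{equation}
We prove by induction that $yG_h$ is universal, of weight $3h-1$ and degree $1-2h$,
with $l\le3h-1$. By (a) this implies the rest of (ii).

By partial fractions $1/\sigma$ has weight $1$. So the inductive hypothesis and (a),
or \rf{A} if $h=1$, show that $S_h$ is universal, of weight $3h-1$ and degree $2-2h$,
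with $l\le3h-3$. It vanishes at infinity. We claim that $dF_h$ is the one-form
\begin{equation}\label{theta}
\theta_h(\delta)=-\sum_{i=1}^{2s}\Res_{z=x_i}\ \frac{S_h(z)}{Y(z)}\int_{x_i}^z\delta Y(t)\,dt .
\end{equation}
Both $Y$ and the integral are $\sqrt{\sigma'(x_i)(z-x_i)}$ times a power series in
$z-x_i$, so the square roots cancel. By \rf{var}, $\theta_h$ is a finite combination
of the $dx_i$ and $dM_i^{(l)}$ with universal coefficients. By \rf{A},
\begin{equation}\label{Gh}
y(w)\,\theta_h(D_w)=\sum_i\Res_{z=x_i}\ \frac{S_h(z)}{M(z)}
\Big(\frac1{w-z}+\frac1{y(z)}\int_{x_i}^z\frac{A(t,w)}{y(t)}\,dt\Big).
\end{equation}
The first term yields the principal parts of $S_h(w)/M(w)$ at the endpoints, and the
second yields a polynomial in $w$. Hence $Y(w)\theta_h(D_w)-S_h(w)$ is a polynomial,
and $\theta_h(D_w)$ solves \rf{order}. Its periods vanish because those of $B(t,w)$ do.

The difference $f(w)=G_h(w)-\theta_h(D_w)$ satisfies $[Yf]_-=0$, so $yf$ is a
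polynomial divided by $M$. The zeros of $M$ are not endpoints, so $f$ is bounded near
them and $yf$ is a polynomial. Since $f=O(w^{-2})$ has zero periods, the Lemma gives
$f=0$. This proves the claim, and also the uniqueness of the expansion.

To count weights in \rf{Gh}, expand in $z-x_i$ and give this variable weight $-1$.
Then $S_h$ has weight $3h-1$, $1/M$ has weight $0$, and the bracket has weight $1$.
Taking the residue lowers the weight by $1$, which leaves $3h-1$. The degree is
$1-2h$. The poles of $S_h$ have order $\le3h-1$, so only moments with $l\le3h-1$
enter. This completes the induction and proves (ii).

\noi
{\it The free energy.}
By (b), any finite set of endpoints and moments has independent differentials on the
phase. So $\theta_h=dF_h$ is closed as a form in these variables, first on an open
set and then everywhere by analyticity. Under $M\to tM$ it is homogeneous of degree
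$2-2h$. This scaling is generated by $\delta Y=Y$, so for $h\ge2$ Euler's identity
gives the primitive
\begin{equation}\label{Fh}
F_h=\frac1{2h-2}\sum_i\Res_{z=x_i}\ \frac{S_h(z)}{Y(z)}\int_{x_i}^zY(t)\,dt .
\end{equation}
For fixed filling fractions this is the formula of \cite{ce}, where its relation to
scaling is also noted. As $Y^{-1}\int Y$ has weight $-1$, $F_h$ has weight $3h-3$,
and hence $l\le3h-2$.

For $h=1$, \rf{A} gives $S_1=\frac1{16}(z-x_i)^{-2}+\cdots$. Then the closed form
$\theta_1+\frac1{24}\sum_id\log|M_i^{(1)}|$ has only $dx_i$ components. It is
therefore the differential of a function on the convex set of ordered endpoints. This
proves (iii).

\noi
{\it Existence.}
In \cite{aa} the existence of the expansion is taken for granted. It follows from a
commutator argument, whose idea we take from \cite{ks}. Suppose that
$F_0,\ldots,F_{h-1}$ have been constructed. They define $S_h$ and $\theta_h$, and we
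have seen that $\theta_h(D_w)$ solves \rf{order} with zero periods. If $\theta_h$ is
closed, the preceding step supplies its primitive $F_h$.

Put $a_0=1$ and $a_k=N^{-2}\partial_k$. For $p\ge-1$ the operators
$L_p=\sum_{j=0}^pa_ja_{p-j}-\sum_kg_ka_{k+p}$ obey the Virasoro relations
$[L_p,L_q]=N^{-2}(p-q)L_{p+q}$. Let $u_p$ and the vector field $X_p$ be the
coefficients of $z^{-p-2}$ in $S_h(z)$ and $Y(z)D_z$, so that $\theta_h(X_p)=u_p$.
Conjugate by $Z_h=\exp\sum_{m<h}N^{2-2m}F_m$. As \rf{loop} holds below order $h$,
\[
Z_h^{-1}L_pZ_h=N^{-2h}\big(u_p+O(N^{-2})\big)-N^{-2}\big(X_p+O(N^{-2})\big),
\]
where the first bracket is a function and the second is an operator which kills
constants. Take the first order part of the Virasoro relations at order $N^{-4}$, and
their value on the function $1$ at order $N^{-2h-2}$. This gives
\[
[X_p,X_q]=(q-p)X_{p+q},\qquad X_pu_q-X_qu_p=(q-p)u_{p+q}.
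\]
Thus $d\theta_h(X_p,X_q)=0$. If a finite combination $\alpha$ of the $dx_i$ and
$dM_i^{(l)}$ kills every $X_p$, then $Y(w)\alpha(D_w)$ is a polynomial, and $\alpha=0$
by (b). So the $X_p$ span all directions in the variables of $\theta_h$, and
$d\theta_h=0$. Theorem 3 is proved.

\noi
{\it Two symmetric cuts.}
Symmetry, the degree bound and $Q(z,z)=\sigma(z)$ force \rf{ell}, with some constant
$c$ in place of $(a+b)^2E(k)/K(k)$. The coefficient of $w^{-2}$ in \rf{B} gives
$2P_1=2z^2-a^2-b^2+c$. The condition $\int_{-b}^bP_1/y=0$ then yields
$c=2a^2E(\kappa)/K(\kappa)-a^2+b^2$ with $\kappa=b/a$. Landen's formulas
$K(k)=(1+\kappa)K(\kappa)$ and $(1+\kappa)E(k)=2E(\kappa)-(1-\kappa^2)K(\kappa)$ turn
this into \rf{ell}.

\section{Comments}

In \cite{gernot} the zero modes of \rf{order} are fixed by demanding that $G_h(w)$ be
a combination of the $D_wx_i$ and $D_wM_i^{(l)}$. By (b) at most one such combination
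solves \rf{order}, and $\theta_h(D_w)$ is one. The expansion of Theorem 3 is therefore
exactly that of \cite{aa,gernot}. Here that demand is a consequence of stability.

\noi
In spite of the oscillations, \rf{two} does describe the convergent integral after an
average over the couplings. Let $U$ be an open set of couplings $(g_1,\ldots,g_d)$,
with $d$ even and $g_d>0$, on which the limiting density is given by one branch of the
non-critical $s$-cut phase. After subtraction of a constant depending only on $N$, $F$
converges to $F_0$ at each point of $U$ \cite[Theorem 2.6.1]{agz}. The convergence is
locally uniform because $F$ is convex in $g$. For smooth $\chi$ with compact support
in $U$ and $j,k\le d$, integration by parts gives
\[
\int\chi\,\big\langle\tr\phi^j\;\tr\phi^k\big\rangle_{conn}\,dg
=\int F\,\partial_j\partial_k\chi\,dg\ \longrightarrow\
\int\chi\,\partial_j\partial_kF_0\,dg ,
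\]
and $\partial_j\partial_kF_0$ is the coefficient of $z^{-j-1}w^{-k-1}$ in \rf{two}. We
make no such claim for $h\ge1$. The full expansion of the convergent integral involves
theta functions and is established in \cite{bg}.

\end{document}
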